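# Context-Free Path Queries beyond Transitive Closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context-free path queries were brought to RDF because regular expressions cannot express the same-generation query. That separation is fragile, since same generation is a transitive closure on pairs of nodes. We prove a robust one. On finite graphs with no order on the nodes, the path query of the Dyck language with two kinds of brackets is not definable in first-order logic with counting and transitive closure, whatever the arity and the nesting of negation. The proof uses no complexity assumption, whereas on ordered graphs the same statement is equivalent to NL ≠ PTIME. More generally, we classify the one-way path queries given by pushdown automata whose underlying finite automaton is unambiguous. Each is either definable in this logic and in NL, or undefinable and PTIME-complete, and the case can be decided in polynomial time. We also show that, without order, no combination of path operators expresses all of Datalog. Finally, extending our separation to polylogarithmic recursion with counting is equivalent to proving NC ≠ PTIME.

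## 1 Introduction

Most navigational languages for RDF, such as property paths and nSPARQL [21], are built on regular expressions. Following Hellings [13], Zhang, Feng, Wang, Rao and Wu [27] proposed to use grammars instead. They defined context-free path queries (CFPQs) on RDF graphs and the language cfSPARQL, and called for a study of how regular, nested and context-free navigation are related.

Their evidence for the need for grammars is the same-generation query. However, two synchronized walks can evaluate this query. It is therefore expressible as soon as regular navigation may be applied to a view whose nodes are pairs.

Closing regular navigation under views and negation gives transitive closure logic, FO(TC). This logic contains nSPARQL with negation and the triple algebra TriAL\* [16]. It coincides with stratified linear Datalog [5] and with SQL/PGQ extended by composite identifiers [22]. Closure under views is also the aim of a recent proposal for the graph query standards [3]. This raises a basic question:

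> Once regular navigation is closed under views, negation and counting, do grammars add anything? If so, which grammars?

Some CFPQs are PTIME-complete [26], so grammars add power if NL ≠ PTIME. The earlier unconditional results fall into two groups.

The first group treats path queries, but not negation. Afrati and Cosmadakis [1] exhibited CFPQs outside negation-free linear Datalog.

The second group treats strong logics, but not path queries. Without order, alternating reachability is not in FO(TC) [14], and tree isomorphism is not in FO(TC) with counting [8]. Related separations appear in [7, 11, 12].

Path queries are unusually resistant to such lower bounds. Their witnesses have pathwidth one, and their answers are determined by logarithmically many rounds of counting (Section 6). To our knowledge, no CFPQ was known to lie outside FO(TC).

Our contributions are as follows. All of them concern finite graphs with no built-in order on the nodes.

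- We prove that the two-bracket Dyck query is not definable in FO(TC) with counting. This remains true after adding an operator for every path language whose shortest witnesses have length $2^{n^{o(1)}}$.
- We determine exactly which one-way *matching queries* are definable. This class includes every intersection of a Dyck language with a regular language. The same criterion divides the class into NL and PTIME-complete queries. That complexity statement is in the tradition of [2, 23, 26]; the main novelty is unconditional undefinability.
- We give a Datalog query that is undefinable even with operators for all path languages. We also show that polylogarithmic recursion with counting defines all CFPQs if and only if NC = PTIME.

Our game is a length-bounded counting variant of Grädel's game for transitive closure [10], and is related to the pathwidth games of [6, 18]. The analysis of "peaks" adapts the classical argument that trees need unboundedly many searchers [20]. The use of cycles of prime length goes back to [25].

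**Organization of the paper.** Section 2 defines the logics. Section 3 introduces matching queries and states the main theorem. Section 4 constructs indistinguishable graphs, and Section 5 uses them to prove the lower bound. Section 6 treats Datalog and polylogarithmic recursion. Section 7 concludes.

## 2 Preliminaries

In this section, we recall path queries and define the logics that they generate.

### 2.1 Graphs and path queries

A *graph* is a finite nonempty directed graph with edges labelled from a finite alphabet $A$. An $a$-edge from $x$ to $y$ represents the RDF triple $(x,a,y)$. A *two-terminal graph* also has distinct nodes $s$ and $t$, its source and target.

Walks follow edges forwards and may repeat nodes. For $L\subseteq A^*$, the *path query* $Q_L$ returns the pairs joined by a walk with label in $L$. It is a CFPQ if $L$ is context-free. In the notation of [27], the letter $a$ is the axis $\mathit{next}{::}a$. Thus queries are one-way unless we say otherwise.

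The Dyck language $D_2$ is generated by
$$X\to\varepsilon\mid XX\mid aX\bar a\mid bX\bar b,$$
where $a,\bar a,b,\bar b$ are four distinct labels.

For a language $K$, let $\rho_K(n)$ be the least number such that, in graphs with at most $n$ nodes, every answer to $Q_K$ has a witness of length at most $\rho_K(n)$. This is essentially the rational index of [4]. We call $K$ *short* if, for every $\epsilon>0$, we have $\rho_K(n)\le 2^{n^\epsilon}$ for all large $n$. Regular, linear and one-counter languages are short, since their index is polynomial [4].

### 2.2 Path logics

Let $\mathcal K$ be a family of languages. The logic $\mathrm{PL}(\mathcal K)$ has node variables and number variables. On a graph with $n$ nodes, number variables range over $\{0,\dots,n\}$. Formulas are built from the atoms $a(x,y)$, $x=y$ and $i\le j$ by:

- Boolean connectives and quantifiers of both sorts;
- counting formulas $\#x\,\varphi=i$;
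- path formulas $[\mathrm{Path}_K\,\bar u,\bar v\,(\varphi_b)_{b\in B}](\bar x,\bar y)$, where $K\subseteq B^*$ belongs to $\mathcal K$.

In a path formula, the four tuples have the same sequence of sorts, and the distinct variables in $\bar u,\bar v$ are bound. The formulas $\varphi_b(\bar u,\bar v)$, which may have parameters, define a $B$-labelled graph on tuples. The path formula says that this graph has a walk from $\bar x$ to $\bar y$ with label in $K$.

We write TCC for $\mathrm{PL}(\{b^*\})$. This is FO(TC) with counting. Its data complexity is in NL, and on ordered graphs it captures NL [15]. We write PL(Short), PL(CF) and PL(All) for the logics given by the short, the context-free and all languages. The logic PL(CF) closes context-free navigation under views, negation and counting.

## 3 Matching path queries

In this section, we define the queries to be classified and prove the main theorem except for its undefinability claim.

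**Definition 1.** A *matching automaton* $M$ is a finite automaton with an initial state $q_0$. Each transition reads a letter or $\varepsilon$, and performs one stack operation: push $\gamma$, pop $\gamma$, or nothing. We require that distinct transition paths from $q_0$ to final states read distinct words, regardless of their stack operations.

A transition path is *balanced* if its operations can be executed from the empty stack and leave it empty. The language $L(M)$ consists of the words read by balanced paths from $q_0$ to a final state. We call $Q_{L(M)}$ a *matching query*.

**The grammar of an automaton.** The balanced paths from $p$ to $q$ are generated by the nonterminal $(p,q)$ under the rules
$$(p,p)\to\varepsilon,\qquad (p,q)\to\delta,\qquad (p,q)\to(p,p')(p',q),\qquad (p,q)\to\delta\,(p',q')\,\delta'.$$
In the second rule, $\delta$ is a transition from $p$ to $q$ with no operation. In the fourth, $\delta$ goes from $p$ to $p'$ and pushes some $\gamma$, while $\delta'$ goes from $q'$ to $q$ and pops $\gamma$. We keep only the nonterminals and rules that occur in a terminal derivation from some $(q_0,q_f)$ with $q_f$ final.

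For a prefix $x$ of a balanced path, let $\mathrm{st}(x)$ be the stack that it leaves, written bottom first. In the next definition, $f,g,h,x,y$ are words of transitions.

**Definition 2.** A nonterminal $X$ is *branching* if $X\Rightarrow^* fXgXh$ for some $f,g,h$. A *loop word* of $X$ is a word $\mathrm{st}(x)$ such that $X\Rightarrow^*xXy$. The automaton is *wild* if some branching nonterminal has two loop words that do not commute. Otherwise it is *tame*.

**Example 1.** The one-state automaton for $D_2$ is wild. The one-bracket Dyck automaton is tame, because its loop words commute. Same generation over several predicates has a pushing state followed by a popping state. It is tame because its branching nonterminals have only the empty loop word.

**Theorem 1.** *Let $M$ be a matching automaton.*

1. *If $M$ is tame, then $Q_{L(M)}$ is definable in TCC, and its data complexity is in NL.*
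2. *If $M$ is wild, then $Q_{L(M)}$ is not definable in PL(Short) on unordered finite graphs, and hence not in TCC. Its data complexity is PTIME-complete.*

*Which case holds is decidable in polynomial time.*

### 3.1 Tame automata

The *dependency graph* has an edge $X\to X'$ for each occurrence of $X'$ in the body of a rule for $X$. The edge is labelled $\gamma$ if the rule is of the fourth kind and pushes $\gamma$. Otherwise it is labelled $\varepsilon$. The loop words of $X$ are exactly the labels of closed walks at $X$. Moreover, $X$ is branching exactly when some rule of the third kind has all three nonterminals in the strongly connected component of $X$.

**Proposition 1.** *Tameness is decidable in polynomial time.*

*Proof.* The branching nonterminals can be read off the dependency graph. For each of them, find a shortest nonempty loop word, if there is one, and take its primitive root $\theta$. The loop words commute pairwise exactly when they all lie in $\theta^*$. This is an inclusion of a nondeterministic automaton in a deterministic one, both of polynomial size. ∎

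**Proposition 2.** *If $M$ is tame, then $Q_{L(M)}$ is definable in TCC.*

*Proof.* We define the path relation of every nonterminal by induction along the components of the dependency graph. Let $\mathcal C$ be a component whose lower components have been treated. Tuples of number variables can store a finite control state and a polynomially bounded counter.

Suppose that $\mathcal C$ has no branching nonterminal. Then every rule with head in $\mathcal C$ has at most one nonterminal of $\mathcal C$ in its body. A derivation is a chain of triples $(X,x,y)$, with definable steps, that ends with a rule having no such nonterminal in its body. One transitive closure expresses this.

Otherwise, all members of $\mathcal C$ are branching. Fix $X=(p,q)$ in $\mathcal C$ and a nonempty word $\theta$ such that all loop words of $X$ lie in $\theta^*$. Consider configurations (state, node, $h$) with $h\le|\mathcal C|n^2$. The number $h$ represents the prefix of $\theta\theta\cdots$ of length $h$. We allow two kinds of definable steps:

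- Execute a transition, moving along an edge with its letter or staying in place for $\varepsilon$, provided that the operation is legal and the new stack is again represented.
- Jump from $(p',x,h)$ to $(q',y,h)$ if some rule for $(p',q')$ has only lower nonterminals in its body, and that body matches $(x,y)$.

A sequence of steps from $(p,x,0)$ to $(q,y,0)$ yields a balanced path, so $X$ matches $(x,y)$.

Conversely, take a smallest derivation tree showing that $X$ matches $(x,y)$. No triple (nonterminal, node, node) repeats on a branch. So a branch has at most $|\mathcal C|n^2$ nonterminals from $\mathcal C$. At any such nonterminal, the current stack labels a dependency walk from $X$ that can be extended to a closed walk at $X$. The stack is therefore a prefix of $\theta\theta\cdots$ within the height bound. Traversing the tree, with a jump for each maximal subtree whose rule has only lower nonterminals in its body, gives the required sequence of steps. ∎

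This proof also works when letters denote inverse axes or any other TCC-definable relations.

### 3.2 Wild automata

A *straight-line program* is an acyclic grammar with one rule per nonterminal, of the form $U\to U'U''$ or $U\to b$. It generates a single word, possibly of exponential length. We show that a wild automaton can force a walk to spell that word.

Let $G$ be a two-terminal graph over an alphabet $B$. Let $P$ be a two-terminal graph with labels in $A\times(B\cup\{\varepsilon\})$. The nodes of the product $G\otimes P$ are the pairs of nodes, and its terminals are the pairs of corresponding terminals. It has an $a$-edge from $(x,z)$ to $(x',z')$ if, for some $b$, $P$ has an $(a,b)$-edge from $z$ to $z'$ and $G$ has a $b$-edge from $x$ to $x'$. For $b=\varepsilon$, the last condition means $x=x'$.

**Proposition 3.** *Fix a wild automaton $M$. From a straight-line program for a word $u$, one can construct in logarithmic space a graph $P$ such that, for every $G$, the terminals of $G\otimes P$ satisfy $Q_{L(M)}$ if and only if $G$ has a walk from $s$ to $t$ labelled $u$.*

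*Proof.* Let $X=(p,q)$ witness wildness. Fix derivations
$$(q_0,q_f)\Rightarrow^*f_0Xh_0,\qquad X\Rightarrow^*fXgXh.$$
Compose two loops with noncommuting loop words in both orders. This gives $X\Rightarrow^*x_iXy_i$ for $i=0,1$, where $\mathrm{st}(x_0)$ and $\mathrm{st}(x_1)$ are distinct and equally long.

Each $x_i$ and $y_i$ is a nonempty closed path at a state that lies on an accepting path. By unambiguity, it reads a nonempty word. Fix also a path $z$ generated by $X$ that reads a nonempty word.

For a *code* $c\in\{0,1\}^\ell$, put $x_c=x_{c_1}\cdots x_{c_\ell}$ and $y_c=y_{c_\ell}\cdots y_{c_1}$. Then $X\Rightarrow^*x_cXy_c$. If the stack ends in $\mathrm{st}(x_c)$, then $y_{c'}$ can be executed only when $c'=c$.

Choose $\ell\ge1$ of logarithmic size. Give distinct codes to the occurrences of nonterminals in the bodies of the program, and one further code $c_*$ to its start symbol $U_0$. The graph $P$ has terminals $s,t$ and nodes $\mathrm{in}_U,\mathrm{out}_U$ for every $U$. It has the links
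$$s\xrightarrow{f_0x_{c_*}}\mathrm{in}_{U_0},\qquad \mathrm{out}_{U_0}\xrightarrow{y_{c_*}h_0}t.$$
For each rule $U\to U'U''$ with codes $c,c'$, it has the links
$$\mathrm{in}_U\xrightarrow{fx_c}\mathrm{in}_{U'},\qquad \mathrm{out}_{U'}\xrightarrow{y_cgx_{c'}}\mathrm{in}_{U''},\qquad \mathrm{out}_{U''}\xrightarrow{y_{c'}h}\mathrm{out}_U.$$
For each rule $U\to b$, it has the link $\mathrm{in}_U\xrightarrow{z}\mathrm{out}_U$.

A link is a fresh path whose first label components spell the word read by the indicated transitions. All second components are $\varepsilon$, except that the first edge of the link for $U\to b$ carries $b$.

Every walk from $s$ to $t$ in $P$ determines a transition path from $q_0$ to $q_f$. By unambiguity, the word that it reads is in $L(M)$ exactly when this path is balanced.

Let $W_U$ be the walk from $\mathrm{in}_U$ to $\mathrm{out}_U$ that follows the derivation tree of $U$. Its transition path is generated by $X$, so it is balanced. We claim that whenever a balanced walk from $s$ to $t$ reaches $\mathrm{in}_U$, it continues with $W_U$.

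Only one link leaves $\mathrm{in}_U$, which settles the case $U\to b$. For $U\to U'U''$, the walk takes this link and then, by induction, follows $W_{U'}$. The stack now ends in $\mathrm{st}(x_c)$, so the only executable link is the one with code $c$. The same argument applies to $U''$, which proves the claim.

Thus exactly one walk from $s$ to $t$ is balanced, and its second components spell $u$. The proposition follows. ∎

Deciding whether a finite automaton accepts the word of a straight-line program is PTIME-complete [17]. Every CFPQ has polynomial data complexity [13, 27]. Hence Proposition 3 gives the PTIME-completeness in Theorem 1.

## 4 Expressivity of path logics

In this section, we construct pairs of graphs that a given formula cannot distinguish. We start from two base graphs that look alike to short walks. We then repeatedly replace their edges and non-edges by copies of the two graphs built so far. Each repetition defeats one more pebble.

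### 4.1 A game

Fix $k\ge1$ and $N\in\{2,3,\dots,\infty\}$. A *position* in a two-terminal graph is a partial map $\alpha$ from the pebbles $1,\dots,k$ to nodes. A *play* from $\alpha$ is a finite sequence $\alpha=\alpha_0,\dots,\alpha_\ell$ with $\ell\le N$, together with pebbles $i_1,\dots,i_\ell$, such that $\alpha_j$ and $\alpha_{j-1}$ agree except possibly at $i_j$. A step may place, move or remove that pebble, or do nothing.

We write $(G,\alpha)\equiv_0(H,\beta)$ if the positions have the same domain, and matching up the pebbles and terminals gives a partial isomorphism.

An *$r$-answer* to a play $(\alpha_j)$ is a play $(\beta_j)$ in the other graph, with the same pebbles $i_j$, such that the two positions are $\equiv_r$-equivalent at every time. We write $(G,\alpha)\equiv_{r+1}(H,\beta)$ if the following hold:

- **(P)** Every play from either position has an $r$-answer from the other.
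- **(C)** For each pebble $i$, there is a bijection $f$ from the nodes of $G$ to those of $H$ such that $(G,\alpha[i\mapsto v])\equiv_r(H,\beta[i\mapsto f(v)])$ for all $v$.

Plays of length zero show that $\equiv_{r+1}$ implies $\equiv_r$. We omit empty positions from the notation. Note that an answer may depend on the whole play.

**Proposition 4.** *For every formula $\varphi(x,y)$ of PL(All), there are $k$ and $r$ with the following property. Suppose that $G$ and $H$ have $n$ nodes each, that*
$$N\ge k\,\bigl(\rho_K((n+1)^k)+1\bigr)\quad\text{for every }K\text{ occurring in }\varphi,\tag{1}$$
*and that $G\equiv_rH$. Then $G$ and $H$ agree on $\varphi(s,t)$.*

*Proof.* Rename the bound variables apart. Let $k$ be the total number of variables, and give each node variable a pebble. The *depth* of a formula is the nesting depth of its quantifiers, counting operators and path operators.

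We show by structural induction that $\equiv_j$-equivalent positions agree on each subformula of depth at most $j$ whose free node variables they assign. Number variables receive the same values on both sides. Atoms, connectives and number quantifiers are immediate. Node quantifiers and counting follow from (C).

Suppose that a path formula holds in $G$. Take a witness $\bar a_0,\dots,\bar a_\ell$ with $\ell\le\rho_K((n+1)^k)$. Place $\bar u$ on $\bar a_0$. Then, for $g=1,\dots,\ell$, place $\bar v$ on $\bar a_g$ and afterwards move $\bar u$ to $\bar a_g$. Moving one pebble at a time and ignoring number components, this is a play of length at most $k(\ell+1)\le N$.

Its answer determines tuples in $H$, to which we give the same number components. Parameters do not move and equalities are preserved, so these tuples form a chain with the correct endpoints. By induction, each step satisfies the same formula $\varphi_b$ as in $G$. So the path formula holds in $H$. The converse is symmetric.

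Finally, let $r$ be one more than the depth of $\varphi$, and use (P) to place $x,y$ on the terminals. ∎

**Gluing.** A *frame* is a two-terminal graph with a set of *slots*, which are ordered pairs of distinct nodes. To *fill* a slot $e=(x,y)$, we attach a fresh copy of a two-terminal graph $G_e$, identifying its source with $x$ and its target with $y$. The other nodes of this copy are *inner* nodes. For a position $\alpha$, let $\alpha^e$ be its restriction to the pebbles on inner nodes of $G_e$.

**Lemma 1.** *Let $G$ and $H$ be obtained by filling all slots of the same frame. Let $\pi$ be an automorphism of the frame that fixes the terminals and preserves the slots. Suppose that $\beta$ places pebbles on the frame exactly as $\pi\circ\alpha$ does, and that*
$$(G_e,\alpha^e)\equiv_r(H_{\pi(e)},\beta^{\pi(e)})\quad\text{for every slot }e.$$
*Then $(G,\alpha)\equiv_r(H,\beta)$.*

*Proof.* For $r=0$, note that every edge lies in the frame or in one attached graph, and that $\equiv_0$ takes terminals into account.

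Now assume the lemma for $r$ and the hypothesis for $r+1$. A play in $G$ restricts to a play of the same length in each $G_e$. Answer these plays separately, and use $\pi$ on the frame. Answers preserve domains and inner nodes, so they combine into a play in $H$. By induction, it is an $r$-answer. Plays in $H$ are handled symmetrically, which proves (P).

For (C), combine $\pi$ with the bijections given for the slots, restricted to inner nodes. In a slot that does not receive pebble $i$, that pebble is removed if present. By (P), removal leaves $\equiv_r$-equivalent positions. So the induction hypothesis applies again. ∎

**Lemma 2.** *If $G\equiv_rH$, then $G\otimes P\equiv_rH\otimes P$.*

*Proof.* We show by induction on $r$ that two positions are $\equiv_r$-equivalent if their first components are and their second components are equal. For $r=0$, this follows from the definition of the product. In (P) and (C), use the given answer or bijection on first components and copy the second components. ∎

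### 4.2 Flexible pairs

Fix an unlabelled directed graph $S$ with no loops or 2-cycles. Its nodes are called *sorts*, and two of them are designated the *entry* and the *exit*. An *$S$-graph* is a finite directed graph with a homomorphism to $S$, which assigns a sort to each node.

A *zigzag* is a walk that may use edges in either direction. A zigzag in $S$ *lifts* to an $S$-graph if that graph has a zigzag with the same sequence of sorts.

Let $B^+$ and $B^-$ be $S$-graphs on the same sorted set of nodes. Their *slots* are all pairs of nodes whose sorts form an edge of $S$.

**Definition 3.** The pair $(B^+,B^-)$ is *$N$-flexible* if the following hold:

- **(F1)** Over each edge of $S$, the two graphs have equally many edges.
- **(F2)** Let $B,B'$ be the two graphs in either order, and let $e_1,\dots,e_h$ be slots with $h\le N$. Then there are sort-preserving permutations $\pi_1,\dots,\pi_h$ such that:
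  - $e_g$ is an edge of $B$ exactly when $\pi_g(e_g)$ is an edge of $B'$;
  - $\pi_{g+1}(e_g)=\pi_g(e_g)$ for $g<h$.

The next proposition reduces flexibility to the lifting of zigzags. Call a node *transit* if it has both an incoming and an outgoing edge.

**Proposition 5.** *Suppose that every zigzag of length at most $N$ in $S$ lifts to an $S$-graph $C$. Then there is an $N$-flexible pair with $O(|C|)$ nodes such that:*

1. *$B^+$ contains a copy of $S$;*
2. *the subgraph of $B^-$ induced by its transit nodes has a sort-preserving homomorphism to $C$.*

*Proof.* For each node $x$ of $C$ and each edge of $S$ incident with its sort, attach a new leaf to $x$ by an edge over that edge. Call the result $C'$. Let $F$ consist of disjoint edges, one over each edge of $S$. Writing $E^\circ$ for a graph $E$ with its edges deleted, put
$$E^+=C'\sqcup S\sqcup F^\circ,\qquad E^-=C'\sqcup S^\circ\sqcup F.$$
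The nodes of $B^\pm$ are the triples $(x,c,\tau)$ with $x\in E^\pm$, $c\in\{0,1\}$ and $\tau\in\{1,2,3,4\}$. There is an edge from $(x,c,\tau)$ to $(y,c',\tau')$ exactly when $c=c'$ and $x\to y$ is an edge of $E^\pm$.

Item 1 and (F1) are immediate. A transit node of $B^-$ has its first component in $C$, which gives item 2.

For (F2), we may assume that consecutive slots are distinct, since a repeated slot can reuse its permutation. As $S$ has no 2-cycles, consecutive slots then share at most one node.

Take disjoint abstract edges $\hat e_1,\dots,\hat e_h$. Identify an end of $\hat e_g$ with an end of $\hat e_{g+1}$ whenever the corresponding ends of $e_g$ and $e_{g+1}$ are equal. The result is a forest $T$, because each successive edge has a new end. We choose the three coordinates of an image for each node of $T$.

*First coordinate.* In a component of $T$, the nodes shared by consecutive edges form a path, and all other nodes are leaves attached to this path. For a component with a single edge, take one end as the path. Lift the path to $C$, and send the leaves to the added leaves of $C'$.

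*Second coordinate.* Give the ends of $\hat e_g$ equal bits if $e_g$ is an edge of $B$, and different bits otherwise. This is possible because $T$ is a forest.

*Third coordinate.* Give distinct values to the distinct nodes of each $\hat e_{g-1}\cup\hat e_g$. The edges containing a given node are consecutive. So this can be done greedily in order of first appearance, with at most three values forbidden at each step.

Let $e'_g$ be the image of $\hat e_g$. Since $C'$ is part of both $E^+$ and $E^-$, the slot $e'_g$ is an edge of $B'$ exactly when $e_g$ is an edge of $B$. The map sending $e_{g-1}$ to $e'_{g-1}$ and $e_g$ to $e'_g$ is well defined, injective and sort-preserving. For $g=1$, use $e_1$ alone. Extend this map to a sort-preserving permutation $\pi_g$. ∎

### 4.3 Iterated substitution

A flexible pair determines a frame. Its nodes are those of $B^\pm$ and two new terminals $s,t$, and its slots are those of $B^\pm$. It has an edge labelled $\langle$ from $s$ to each node of the entry sort, an edge labelled $\rangle$ from each node of the exit sort to $t$, and no other edges. Every sort-preserving permutation gives an automorphism of this frame.

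Let $Y_0$ be a path of two edges labelled $d$ from $s$ to $t$. Let $Z_0$ have the same three nodes and no edges.

To obtain $Y_{i+1}$, fill the slots that are edges of $B^+$ with $Y_i$, and all other slots with $Z_i$. Obtain $Z_{i+1}$ in the same way from $B^-$. The graphs $Y_i$ and $Z_i$ have equally many nodes.

**Proposition 6.** *If $(B^+,B^-)$ is $N$-flexible, then $Y_{kr}\equiv_rZ_{kr}$ for all $r$.*

*Proof.* Write $G\approx_{r,w}H$ if every play from the empty position in either graph, with at most $w$ pebbles placed at any time, has an $r$-answer. This implies $G\equiv_rH$, and for $w=0$ it is equivalent to $G\equiv_rH$.

**Claim 1.** *If $Y_i\approx_{r,w}Z_i$ and $w<k$, then $Y_{i+1}\approx_{r,w+1}Z_{i+1}$.*

Consider a play from the empty position in either graph, with at most $w+1$ pebbles placed at any time. Call a time a *peak* if $w+1$ pebbles lie on inner nodes of a single slot. At a peak, there are no pebbles anywhere else.

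Let the peaks be $j_1<\dots<j_h$, with slots $e_1,\dots,e_h$. Take $\pi_1,\dots,\pi_h$ from (F2). The *current permutation* is $\pi_1$ up to time $j_1$, is $\pi_g$ at times in $(j_{g-1},j_g]$, and remains $\pi_h$ afterwards. If there are no peaks, it is always the identity.

A *visit* to a slot $e$ is a maximal interval of times during which some pebble lies on an inner node of $e$. The current permutation changes only immediately after a peak $j_g$. If that peak belongs to the visit, then $e=e_g$, and (F2) keeps the image of $e$ unchanged. Hence $e$ has a single image $e'$ throughout the visit. We answer the visit inside $e'$, as follows.

- If $e$ and $e'$ are filled with the same graph, copy the moves. By (F2), this covers every visit that contains a peak.
- Otherwise, at most $w$ pebbles lie inside $e$ at each time of the visit. The restricted play starts from the empty position just before the visit. Answer it using $Y_i\approx_{r,w}Z_i$.

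Answer pebbles on the frame by the current permutation.

We check that the result is a play with the same pebbles $i_j$. Consider a placed pebble other than $i_j$ at step $j$. If it lies inside a slot, then times $j-1$ and $j$ belong to one visit, so its answer does not move. If it lies on the frame, then $j-1$ is not a peak. So the permutation does not change, and again its answer does not move.

At each time, Lemma 1 applies with the current permutation. For slots without pebbles, we use $Y_i\equiv_rZ_i$. So we have an $r$-answer, which proves Claim 1.

**Claim 2.** *If $Y_i\equiv_rZ_i$, then the empty positions of $Y_{i+1}$ and $Z_{i+1}$ satisfy condition (C) for $\equiv_{r+1}$.*

By (F1), there is a permutation $\lambda$ of the slots that preserves the sorts of both ends and maps the edges of $B^+$ onto those of $B^-$. Let $f$ be the identity on the frame, and let it copy the inner nodes of each slot $e$ to those of $\lambda(e)$.

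For a frame node $v$, apply Lemma 1 with the identity. For an inner node $v$ of $e$, apply it with any sort-preserving permutation that sends $e$ to $\lambda(e)$. This proves Claim 2.

We now use induction on $r$. Clearly $Y_0\equiv_0Z_0$. Suppose that $Y_{kr}\equiv_rZ_{kr}$. Applying Claim 1 $k$ times gives $Y_{kr+k}\approx_{r,k}Z_{kr+k}$, which is (P). Applying Claim 2 with $i=kr+k-1$ gives (C). ∎

## 5 Inexpressibility of wild queries

In this section, we finish the proof of Theorem 1. We need a base graph to which every short zigzag lifts, while one long and highly compressible walk does not.

Let $S$ consist of the triangle $3\to4\to5\to3$ and the paths $1\to2\to3$ and $3\to6\to7$. Its entry is $1$ and its exit is $7$. For $m\ge2$, put
$$R=4^m,\qquad W=(R-4)/3,\qquad N=2^m.$$
Then $W$ is an integer and $N\le W$. The unique walk of length $R$ from $1$ to $7$ goes around the triangle $W$ times.

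The $S$-graph $C$ has one node of each of the sorts $1,2,6,7$, with the edges $1\to2$ and $6\to7$. It also contains the following disjoint cycles:

- a triangle with an edge from node $2$ to its node of sort $3$;
- a triangle with an edge from its node of sort $3$ to node $6$;
- for each of the first $2m$ primes $p$, a cycle $z_0\to\dots\to z_{3p-1}\to z_0$ over the triangle, where $z_0$ has sort $3$. It has an edge $2\to z_0$, and an edge $z_{3j}\to6$ for each $0\le j<p$ with $j\not\equiv W\pmod p$.

By Chebyshev's bound on primes, $|C|=O(m^3)$.

**Lemma 3.** *Every zigzag of length at most $N$ in $S$ lifts to $C$. However, $C$ has no walk of length $3W+2$ from node $2$ to node $6$.*

*Proof.* Cut the zigzag at its visits to the sorts $2$ and $6$. These sorts have unique lifts, so the pieces can be lifted independently. Pieces outside the triangle lift trivially. A piece through the triangle that avoids $6$, or avoids $2$, lifts through one of the first two cycles.

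Up to reversal, any other piece goes from $2$ to $6$ and winds around the triangle a net number $j$ of times, where $|j|\le N/3$. Then $0<W-j<4^m$. The product of the first $2m$ primes is at least $4^m$, so one of these primes does not divide $W-j$. The piece lifts through the cycle of that prime.

A walk of length $3W+2$ from $2$ to $6$ would have to leave the cycle of some prime $p$ at $z_{3j}$ with $j\equiv W\pmod p$. That edge is absent. ∎

Apply Proposition 5 to $C$, and build $Y_i$ and $Z_i$ from the resulting pair. Then $B^+$ has a walk of length $R$ from the entry sort to the exit sort. The graph $B^-$ has none, because the interior of such a walk consists of transit nodes and would contradict Lemma 3.

Define $u_0=dd$ and $u_{i+1}=\langle\,u_i^{R}\,\rangle$.

**Lemma 4.** *The graph $Y_i$ has a walk from $s$ to $t$ labelled $u_i$, and $Z_i$ has none.*

*Proof.* This is clear for $i=0$. In all our graphs, the source has no incoming edge and the target has no outgoing edge. So a walk from $s$ to $t$ in $Y_{i+1}$ or $Z_{i+1}$ crosses a chain of slots from the entry sort to the exit sort. Its label is $\langle w_1\cdots w_h\rangle$, where each $w_g$ labels a walk between the terminals of $Y_i$ or $Z_i$.

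Each $w_g$ is either $dd$ or a well-bracketed word enclosed in one matching pair of brackets. Such words form a prefix code. Hence the label equals $u_{i+1}$ exactly when $h=R$ and every $w_g$ equals $u_i$. By induction, this is possible exactly when some chain of $R$ slots from the entry sort to the exit sort is filled entirely with $Y_i$. Such a chain exists for $B^+$ and not for $B^-$. ∎

*Proof of Theorem 1.* Only undefinability remains. Let $M$ be wild, and suppose that a formula $\varphi$ of PL(Short) defines $Q_{L(M)}$. Take $k$ and $r$ from Proposition 4, and put $D=kr$. These numbers do not depend on $m$.

Repeated doubling gives a straight-line program of size $O(Dm)$ for $u_D$. Let $P$ be the graph that Proposition 3 builds from it, and put
$$G=Y_D\otimes P,\qquad H=Z_D\otimes P.$$
By Proposition 3 and Lemma 4, the terminals satisfy $Q_{L(M)}$ in $G$ but not in $H$. By Proposition 6 and Lemma 2, we have $G\equiv_rH$ with $N=2^m$.

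Both graphs have the same number $n$ of nodes, and $n\le m^c$ for a constant $c$ depending only on $\varphi$ and $M$. Each of the finitely many languages $K$ in $\varphi$ is short. So, for large $m$,
$$\rho_K((n+1)^k)\le2^{\sqrt m},$$
and (1) holds. By Proposition 4, $G$ and $H$ agree on $\varphi(s,t)$. This is a contradiction. ∎

With the translations into FO(TC) recalled in Section 1, we obtain the following.

**Corollary 1.** *When no order on nodes is available, the CFPQ $Q_{D_2}$ is not expressible in FO(TC) with counting. In particular, it is not expressible in stratified linear Datalog, in nSPARQL with negation, in TriAL\*, or in the extended SQL/PGQ of [22].*

**Remark 1.** The proof never uses the meaning of atoms on numbers, so arbitrary numerical predicates may be added to the logic. It also applies when RDF graphs are read as ternary relations. Add a loop with a fresh predicate at each node, so that all nodes lie in the active domain. Then answer a pebble on a predicate IRI by the same IRI. Neither change affects $\equiv_r$.

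## 6 Relations to Datalog and polylogarithmic recursion

In this section, we compare path logics with two other forms of recursion.

**Path operators cannot express Datalog.** Consider a grammar that allows a nested test inside its recursion:
$$T\to dd\ \mid\ \langle\,T\,T\,[T\,T\,T]\,T\,T\,\rangle .$$
As in nested regular expressions, $[TTT]$ stays at the current node and requires three consecutive $T$-steps from it. This is a Datalog program with two rules and one binary recursive predicate.

**Theorem 2.** *On unordered finite graphs, the query $T$ is not definable in PL(All).*

*Proof.* Let $S$ consist of the paths $1\to2\to3\to4\to5$ and $3\to6\to7\to8$, with entry $1$ and exit $5$. Obtain $C$ from $S$ by replacing node $3$ with three copies, each adjacent to a different two of the nodes $2,4,6$. Each passage of a zigzag through $3$ uses at most two neighbours, so all zigzags lift.

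Apply Proposition 5 with $N=\infty$, and build $Y_i$ and $Z_i$. By Propositions 4 and 6, it suffices to show that $T(s,t)$ holds in every $Y_i$ and in no $Z_i$. The first statement follows by induction, using the copy of $S$ in $B^+$.

For the second, consider a nonterminal frame node $x$ of $Z_{i+1}$, that is, a node of $B^-$. We claim that $T(x,y)$ can hold only if $(x,y)$ is a slot whose attached graph satisfies $T(s,t)$ by itself. For $i=0$, only the rule $T\to dd$ applies at $x$, and the claim is clear.

For $i>0$, assign levels to the nodes so that $\langle$-edges raise the level by one, $\rangle$-edges lower it by one, and $d$-edges preserve it. The terminals have level $0$, the nodes of $B^-$ have level $1$, and inner nodes have level at least $2$. A derivation of $T(x,y)$ enters a slot by a $\langle$-edge. All nodes that it uses, apart from $x$ and $y$, have level at least $2$ and are connected through such nodes. So they lie inside that slot, and $y$ is its target. This proves the claim.

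By induction, a derivation of $T(s,t)$ in $Z_{i+1}$ therefore gives a walk of four edges in $B^-$ from sort $1$ to sort $5$, together with a walk of three edges from its middle node. The second walk must use the sorts $6,7,8$. Thus a transit node of sort $3$ is adjacent to transit nodes of the sorts $2$, $4$ and $6$. No node of $C$ has such neighbours, which contradicts Proposition 5. ∎

**Polylogarithmic recursion.** Let FPC be inflationary fixed-point logic with counting. Let $\mathrm{FPC}^{\mathrm{polylog}}$ be its variant in which every iteration is cut off after polylogarithmically many stages. We use two standard facts.

First, this variant has data complexity in NC and defines every NC query on ordered structures [15].

Second, it defines the pair refinement algorithm, with a canonical order on the colours, at one round per stage [19]. This algorithm starts by colouring each pair with its atomic type. A round replaces the colour $\chi(v,v')$ by that colour together with the multiset of the pairs $(\chi(v,z),\chi(z,v'))$ over all nodes $z$.

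The next proposition shows that order is irrelevant to path queries in this logic. Its dimension argument is due to Schützenberger [24]. Passing to an ordered quotient follows the proof of the Abiteboul–Vianu theorem (see [9]).

**Proposition 7.** *Every CFPQ is definable in $\mathrm{FPC}^{\mathrm{polylog}}$ on unordered finite graphs if and only if NC = PTIME.*

*Proof.* The forward direction holds because $Q_{D_2}$ is PTIME-complete.

Conversely, assume NC = PTIME, and let $x,y$ be the arguments of the query. Run $\lceil\log_2n\rceil$ rounds of refinement. By induction on the rounds, $\chi(v,v')$ determines the number of walks labelled $w$ from $v$ to $v'$, for every $w$ with $|w|\le n$. Put $v\sim v'$ if $\chi(v,y)=\chi(v',y)$. The classes are definably ordered, and $\{y\}$ is a class.

Let $\mathbf c_w\in\mathbb Q^n$ list, for each node, the number of walks labelled $w$ from it to $y$. The vector $\mathbf c_{aw}$ is the image of $\mathbf c_w$ under the adjacency matrix of $a$. So the spans of $\{\mathbf c_w:|w|\le j\}$ stop growing by $j=n$. Hence equivalent nodes have equal entries in every $\mathbf c_w$. In particular, they reach $y$ by the same words.

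By induction on $|w|$, the quotient graph has a walk labelled $w$ from $[v]$ to $[y]$ exactly when the original graph has one from $v$ to $y$. We may therefore evaluate the CFPQ on the quotient. The quotient is ordered, and the query is in NC by assumption, so the answer is definable. ∎

### 6.1 Overview

A grammar is a Datalog program, so PL(CF) is contained in FPC. Theorems 1 and 2 then give, on unordered finite graphs,
$$\mathrm{TCC}\ \subsetneq\ \mathrm{PL(CF)}\ \subsetneq\ \mathrm{FPC}.$$
The table summarizes when all CFPQs are definable.

| Logic | Order on nodes | Defines all CFPQs? |
|---|---|---|
| TCC, or even PL(Short) | no | No (Theorem 1) |
| TCC | yes | Exactly if NL = PTIME (by [15, 26]) |
| $\mathrm{FPC}^{\mathrm{polylog}}$ | no | Exactly if NC = PTIME (Proposition 7) |

## 7 Conclusions

We have shown that, on unordered graphs, context-free navigation cannot be recovered from regular navigation by views, negation and counting. For one-way matching queries, there is exactly one obstruction: a nonterminal that both branches and has noncommuting loop words. Same generation does not have this obstruction, while the two-bracket Dyck query does.

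Three problems remain. First, our hard graphs contain cycles, and the proof depends on superpolynomially long witnesses, so it does not settle the acyclic case. Second, the negative half of Theorem 1 treats letters as independent predicates, so it does not cover queries whose closing brackets are the inverses of their opening brackets. Third, the classification does not cover all context-free languages. Visibly pushdown languages are a natural next case.
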